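# A short consistency proof for local likelihood estimation in trivariate pair-copula constructions

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62F12, 62G20, 62H12

**Keywords:** Conditional copulas; Consistency; Local likelihood; Pair-copula constructions; Ranks

## Abstract

Acar, Genest and Nešlehová showed that the rank-based local linear likelihood equations of a trivariate pair-copula construction have a consistent root. This note derives their theorem from one quadratic upper bound on the log-density and one application of Chebyshev's inequality. The proof uses a weakened form of their listed conditions, together with two conditions that are implicit in their argument: the conditioning variable has positive density at the point of estimation, and the second parameter derivative of the log-density is continuous at the true parameter, uniformly over the unit square. Counterexamples show that neither can be omitted. The Fisher information is allowed to vanish.

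## 1. Introduction

A pair-copula construction (PCC) describes the dependence in a random vector $(X_1,X_2,X_3)$ through three bivariate copulas: those of $(X_1,X_2)$ and $(X_2,X_3)$, and that of $(X_1,X_3)$ given $X_2=x$. The last is often taken to be free of $x$. Building on [2], Acar, Genest and Nešlehová [3] let its parameter vary with $x$ and estimated it by local linear likelihood from rank-based pseudo observations. Their Theorem 1 states that the local likelihood equations have a consistent root.

Their proof follows the classical scheme in [9], and they describe it as similar to that of [1]. The likelihood is expanded to third order about the tangent line of the unknown function. Three arrays of random coefficients are compared with their unobservable counterparts, which are then analyzed in turn. The likelihood is next controlled on every small circle, and a root is finally selected that does not depend on the radius.

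Other routes have been taken in related problems. Kristensen and Lee [7] treat time-varying parameters through a uniform law of large numbers and an identification condition. Muia [10] uses entropy bounds to obtain results for conditional copulas that are uniform in $x$, with a likelihood built from the true conditional margins. Roots of smooth estimating equations can also be obtained from the Inverse Function Theorem [4] or a contraction argument [8].

The proof given here needs no third derivative, no uniform law of large numbers and no fixed point theorem. The log-density is bounded above by a parabola before any data are inserted. On a fixed compact set, the local log-likelihood then lies below a single quadratic function, which gives an explicit bound on its maximizer. The five coefficients of the quadratic are kernel averages of the same form, so one calculation handles them all.

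The individual devices have precedents. The closest is the one-sided curvature envelope that Gauss and Nagler [5] use for general estimating equations, where existence of a root comes from a sign condition on a sphere. Comparing a maximizer with a fixed point of reference is the "basic inequality" of M-estimation [12]. The reference point used here, a line with zero slope, appears as the limit of the rescaled estimator in [7]. The kernel calculation goes back to [11], and the pseudo observations are handled by a Lipschitz bound as in [3]. No result of [3] is invoked.

Section 2 defines the estimator. The theorem is proved in Section 3, and Section 4 examines the two implicit conditions. Section 5 offers closing remarks. The conditions are collected in Appendix A. The whole consistency proof consists of Section 3 and the short Appendix B.

Throughout, $\|\cdot\|$ is the Euclidean norm, $t_+=\max(t,0)$, and $w=(u,v)$ denotes a point of $(0,1)^2$. Limits are taken as $n\to\infty$ unless otherwise stated.

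## 2. Inference for trivariate PCCs

Let $(X_{1i},X_{2i},X_{3i})$, $i\in\{1,\dots,n\}$, be a random sample with continuous margins $F_1,F_2,F_3$. For $k\in\{1,3\}$, let $C_{k2}(u,v;\theta_{k2})$ be the copula of $(X_k,X_2)$, and put $h_{k2}=\partial C_{k2}/\partial v$. The model states that, given $X_{2i}=y$, the pair

$$
W_i=\big(h_{k2}\{F_k(X_{ki}),F_2(X_{2i});\theta_{k2}\}\big)_{k=1,3}
$$

has copula density $c_{13|2}\{\cdot\,;\theta_{13|2}(y)\}$. This pair is not observed, and it is replaced by the pseudo observation

$$
\widehat W_i=\big(h_{k2}\{F_{kn}(X_{ki}),F_{2n}(X_{2i});\hat\theta_{k2}\}\big)_{k=1,3}\in(0,1)^2 .
$$

Here $F_{kn}$ is $n/(n+1)$ times the empirical distribution function, and $\hat\theta_{k2}$ is the rank-based maximum pseudo likelihood estimator [6].

Given a link function $g$, write

$$
\eta_{13|2}=g\circ\theta_{13|2},\qquad \ell(\eta,w)=\ln c_{13|2}\{w;g^{-1}(\eta)\}.
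$$

Primes on $\ell$ denote derivatives in $\eta$. Fix $x$ in the interior $\mathcal X_2$ of the support of $F_2$. The targets are $\beta_{0x}=\eta_{13|2}(x)$, abbreviated $\eta_0$, and $\beta_{1x}=\eta_{13|2}'(x)$. For a kernel $K$ supported in $[-1,1]$ and a bandwidth $\lambda_n$, the local log-likelihood is

$$
\widehat{\mathcal L}^*(\boldsymbol\beta,x)=\sum_i\frac1{\lambda_n}K\Big(\frac{X_{2i}-x}{\lambda_n}\Big)\,\ell\{\beta_0+\beta_1(X_{2i}-x),\widehat W_i\}.
$$

All sums over $i$ are restricted to the window $|X_{2i}-x|\le\lambda_n$.

Now set

$$
Z_i=\frac{X_{2i}-x}{\lambda_n},\qquad \mathbf z_i=(1,Z_i)^\top,\qquad \omega_i=\frac{K(Z_i)}{n\lambda_n}.
$$

In the coordinates $\mathbf b=(b_0,b_1)^\top=(\beta_0-\eta_0,\lambda_n\beta_1)^\top$, the function $\widehat{\mathcal L}^*/n$ becomes

$$
L_n(\mathbf b)=\sum_i\omega_i\,\ell(\eta_0+\mathbf b^\top\mathbf z_i,\widehat W_i).
$$

## 3. Consistency of the estimator

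Conditions (R1)–(R5) of Appendix A, which follow from those listed in [3], are assumed in this section. So are the following two conditions, whose role in [3] is explained in Section 4.

**(P)** $f_2(x)>0$, where $f_2$ is the density of $F_2$.

**(U)** $\sup_w|\ell''(\eta,w)-\ell''(\eta_0,w)|\to0$ as $\eta\to\eta_0$.

Write $\mathrm E_\eta\varphi=\int\varphi(w)e^{\ell(\eta,w)}\,\mathrm dw$, and let $s=\ell'(\eta_0,\cdot)$ be the score. By (R3), (U) and the Mean Value Theorem, the functions $\ell''$, $\ell'$ and $\ell-\ell(\eta_0,\cdot)$ are uniformly bounded for $\eta$ near $\eta_0$. Hence $e^\ell$ and its first two derivatives are dominated there by a multiple of the density $e^{\ell(\eta_0,\cdot)}$. It follows that $\eta\mapsto\mathrm E_\eta\varphi$ is continuous at $\eta_0$ for bounded $\varphi$, and that $\mathrm E_\eta1=1$ can be differentiated twice under the integral sign. This gives the usual identities

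$$
\mathrm E_{\eta_0}s=0,\qquad -\mathrm E_{\eta_0}\ell''(\eta_0,\cdot)=\mathrm E_{\eta_0}s^2\equiv\mathcal I. \tag{1}
$$

The only probabilistic step is the following law of large numbers, proved in Appendix B.

**Lemma 1.** *Assume* (R1)–(R5) *and* (U). *If $\varphi$ is Lipschitz on $(0,1)^2$ and $r\in\{0,1,2\}$, then*

$$
\sum_i\omega_iZ_i^r\varphi(\widehat W_i)\xrightarrow{p}f_2(x)\,\mu_r\,\mathrm E_{\eta_0}\varphi,\qquad\text{where }\ \mu_r=\int z^rK(z)\,\mathrm dz .
$$

**Theorem 1.** *Assume* (R1)–(R5), (P) *and* (U). *There exist $(\hat\beta_{0x},\hat\beta_{1x})$ that solve $\partial\widehat{\mathcal L}^*(\boldsymbol\beta,x)/\partial\boldsymbol\beta=0$ with probability tending to one and satisfy*

$$
\hat\beta_{0x}\xrightarrow{p}\beta_{0x},\qquad\lambda_n(\hat\beta_{1x}-\beta_{1x})\xrightarrow{p}0 .
$$

**Proof.** Because $\lambda_n\beta_{1x}\to0$, it suffices to find $\hat{\mathbf b}\xrightarrow{p}\mathbf 0$ such that $\nabla L_n(\hat{\mathbf b})=\mathbf 0$ with probability tending to one. If $\mathcal I=0$, the continuous function $s$ vanishes identically, and $\hat{\mathbf b}=\mathbf 0$ will do.

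Suppose that $\mathcal I>0$, and put $q=-\ell''(\eta_0,\cdot)-\mathcal I/2$. By (U), there is $\rho>0$ such that $\ell''(\eta_0+t,w)\le-q(w)$ for all $w$ and all $|t|\le\rho$. For such $t$, Taylor's formula gives

$$
\ell(\eta_0+t,w)-\ell(\eta_0,w)\le t\,s(w)-\tfrac12t^2q(w). \tag{2}
$$

Let $\hat{\mathbf b}$ maximize $L_n$ on the compact set $B=\{\mathbf b:|b_0|+|b_1|\le\rho\}$, with ties broken lexicographically. Apply (2) with $t=\hat{\mathbf b}^\top\mathbf z_i$ and $w=\widehat W_i$, multiply by $\omega_i\ge0$ and sum, to get

$$
0\le L_n(\hat{\mathbf b})-L_n(\mathbf 0)\le\hat{\mathbf b}^\top S_n-\tfrac12\hat{\mathbf b}^\top Q_n\hat{\mathbf b}, \tag{3}
$$

where, by Lemma 1 and (1),

$$
S_n=\sum_i\omega_i\,s(\widehat W_i)\,\mathbf z_i\xrightarrow{p}\mathbf 0,\qquad
Q_n=\sum_i\omega_i\,q(\widehat W_i)\,\mathbf z_i\mathbf z_i^\top\xrightarrow{p}\frac{f_2(x)\,\mathcal I}{2}\begin{pmatrix}1&0\\0&\mu_2\end{pmatrix}.
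$$

By (P), the smallest eigenvalue $\kappa_n$ of $Q_n$ has a positive limit in probability. When $\kappa_n>0$, inequality (3) yields

$$
\|\hat{\mathbf b}\|\le2\|S_n\|/\kappa_n .
$$

Thus $\hat{\mathbf b}\xrightarrow{p}\mathbf 0$. With probability tending to one, $\hat{\mathbf b}$ is therefore an interior maximizer, at which the gradient vanishes. □

When $\mathcal I>0$, the argument also gives local uniqueness. On $B$, the Hessian of $L_n$ is at most $-Q_n$ in the positive semidefinite order, so $L_n$ has at most one stationary point there once $\kappa_n>0$. The case of known margins is covered by writing $F_k$ for $F_{kn}$ throughout.

## 4. A closer look at the implicit conditions

Conditions (P) and (U) are not in the list of [3], but the proof given there relies on both.

That proof chooses a radius in an interval $(0,3Q_x/M_x)$, where $Q_x$ is a multiple of $f_2(x)\mathcal I$. The interval is empty unless (P) holds and $\mathcal I>0$.

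Condition (U) follows directly from (A3) of [3] if $\eta_0$ is interior to the range of $\eta_{13|2}$, for instance if $\beta_{1x}\ne0$. In the remaining cases, the proof of Lemma 1 in [3] still applies the Lipschitz property of $\ell'''$ at Taylor intermediate points, which may lie anywhere in a neighborhood of $\eta_0$. So (A3) must be read as holding on such a neighborhood. Then $\ell'''$ is bounded there, which implies (U).

Theorem 1 thus covers every case that the original proof covers, as well as the case $\mathcal I=0$. The next result, proved in Appendix C, shows that no proof can simply omit either condition.

**Proposition 1.** *There are models that satisfy all the conditions of* [3], *read literally, and in which the conclusion of Theorem 1 fails although*

(a) *condition* (U) *holds; or*

(b) *condition* (P) *holds.*

## 5. Conclusion and discussion

The consistency theorem of [3] reduces to the parabola (2) and Lemma 1. Centering at a constant removes the need to expand $\eta_{13|2}$. Giving up half of the Fisher information absorbs the Taylor remainder. Maximizing over a fixed set produces one sequence of roots, so no later selection is required.

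Two limitations of the original theorem remain. The result is local, since the set $B$ is centered at the true parameter value. In addition, the Lipschitz conditions exclude copula families whose score is unbounded on the unit square.

## Appendix A

The following conditions concern the fixed point $x\in\mathcal X_2$.

**(R1)** Near $x$, $F_2$ has a density $f_2$, which is continuous at $x$.

**(R2)** The function $\eta_{13|2}$ is differentiable at $x$.

**(R3)** There is a neighborhood of $\eta_0$ on which $\ell(\cdot,w)$ is finite and twice differentiable for every $w$. The functions $\ell'(\eta_0,\cdot)$ and $\ell''(\eta_0,\cdot)$ are Lipschitz, hence bounded, on $(0,1)^2$.

**(R4)** The kernel $K$ is a bounded symmetric probability density vanishing outside $[-1,1]$. Moreover, $\lambda_n\to0$ and $n\lambda_n\to\infty$.

**(R5)** For $k\in\{1,3\}$, $h_{k2}$ is Lipschitz in $(u,v,\theta)$ and $\hat\theta_{k2}\xrightarrow{p}\theta_{k2}$.

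For comparison, the conditions of [3] are summarized below.

- (A1): $f_2$ exists and is differentiable on $\mathcal X_2$.
- (A2)–(A3): $c_{13|2}$ is positive and three times differentiable on $(0,1)^2\times\Theta_0$, for an open set $\Theta_0\supset\theta_{13|2}(\mathcal X_2)$. Further, $\ell',\ell'',\ell'''$ are Lipschitz on $\eta_{13|2}(\mathcal X_2)\times(0,1)^2$.
- (B1)–(B2): The Fisher information is bounded on $\mathcal X_2$. Over $\Theta_0$, the functions $\ell',\ell'',\ell'''$ have envelopes with uniformly bounded second moments.
- (C1): $\eta_{13|2}$ is $C^2$ with bounded second derivative, and $g^{-1}$ is $C^3$.
- (C2)–(C3): $K$ is as in (R4), $\lambda_n\to0$, and $n\lambda_n^{2+\delta}\to\infty$ for some $\delta>0$.
- (D): $h_{12}$ and $h_{32}$ are Lipschitz, and the two unconditional families are regular.

Thus (A1) gives (R1), (C1) gives (R2), (A2)–(A3) with (C1) give (R3), and (C2)–(C3) give (R4). Condition (D) gives (R5): here, as in [3], regularity serves only to ensure that the maximum pseudo likelihood estimators of the unconditional copulas are consistent [6].

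## Appendix B

**Proof of Lemma 1.** First consider $T_n=\sum_i\omega_iZ_i^r\varphi(W_i)$. The function $m(y)=f_2(y)\,\mathrm E_{\eta_{13|2}(y)}\varphi$ is continuous at $x$, by (R1), (R2) and the continuity noted before (1). Conditioning on $X_{2i}$ gives

$$
\mathrm E(T_n)=\int_{-1}^1z^rK(z)\,m(x+\lambda_nz)\,\mathrm dz\to\mu_r\,m(x).
$$

The observations are independent and $K$ and $\varphi$ are bounded, so for some constant $M$,

$$
\operatorname{var}(T_n)\le\frac{M\Pr(|Z_1|\le1)}{n\lambda_n^2}=O\Big(\frac1{n\lambda_n}\Big).
$$

Chebyshev's inequality yields $T_n\xrightarrow{p}\mu_rm(x)$. The case $\varphi=1$, $r=0$ shows that $\sum_i\omega_i=O_p(1)$.

Next, by (R5) and the Glivenko–Cantelli Theorem, for some constant $M'$,

$$
\Delta_n\equiv\max_i\|\widehat W_i-W_i\|\le M'\Big(\sum_{k=1,3}|\hat\theta_{k2}-\theta_{k2}|+\sum_{k=1}^3\sup|F_{kn}-F_k|\Big)\xrightarrow{p}0. \tag{4}
$$

Replacing $W_i$ by $\widehat W_i$ therefore changes $T_n$ by at most $\operatorname{Lip}(\varphi)\,\Delta_n\sum_i\omega_i=o_p(1)$. □

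## Appendix C

This appendix is not needed for Theorem 1.

**Proof of Proposition 1.** In both examples, $X_1,X_2,X_3$ are independent, $x=0$, $K=1/2$ on $[-1,1]$ and $\lambda_n=n^{-1/3}$. The $W_i$ are then uniform on the square and independent of the $Z_i$.

Put $a(u,v)=(1-2u)(1-2v)$. Both unconditional copulas are fitted in the Farlie–Gumbel–Morgenstern family, with density $1+\theta a$ for $|\theta|\le1/2$. This family satisfies (D), and its pseudo likelihood estimator is $\sqrt n$-consistent [6]. Hence (4) gives $\Delta_n=O_p(n^{-1/2})$.

The conditional family has parameter space $\Theta_0=(-1/4,1/4)$, with $\theta=0$ corresponding to independence. Let $g^{-1}:\mathbb R\to\Theta_0$ be a smooth increasing bijection with bounded derivatives that equals the identity on $[-1/8,1/8]$. Then $\eta_{13|2}\equiv0$. It suffices to show that, with probability not tending to zero, the first likelihood equation

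$$
\sum_i\ell'(\mathbf b^\top\mathbf z_i,\widehat W_i)=0 \tag{5}
$$

has no solution with $|b_0|+|b_1|\le1/8$.

**(a)** Take $f_2(y)=3y^2/2$ on $(-1,1)$ and $c_{13|2}=1+\theta a$. All the conditions of [3] hold, and so does (U). Each observation falls in the window with probability $1/n$, so the window contains exactly one with probability tending to $1/e$. For that observation, (5) forces $a(\widehat W_i)=0$. This has vanishing probability, because $W_i$ is uniform and $\Delta_n\xrightarrow{p}0$.

**(b)** Take $X_2$ uniform on $(-1,1)$. The conditional family will be perturbed near the possible values of the pseudo observations, along a sequence of sample sizes.

*Choice of sample sizes.* Fix an integer $m\ge1$ and let $I_m=(2^{-m-1},2^{-m})$. Call an index in the window *marked* if $\widehat W_i\in I_m^2$. Let $D_n$ count the indices in the window whose $Z_i$ lies outside the convex hull of the marked $Z_j$.

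With probability tending to one, every index in the window whose $W_i$ lies in a fixed closed subsquare of $I_m^2$ is marked. Scanning the window from either end, the wait for such an index is stochastically bounded by a geometric variable. Hence marked indices exist with probability tending to one, and $D_n=O_p(1)$. Moreover,

$$
n^{-1/3}\sum_ia(\widehat W_i)=n^{-1/3}\sum_ia(W_i)+O_p(n^{-1/6})
$$

converges in law to $N(0,1/9)$. One can thus choose $n_m\ge m$ such that, for $n=n_m$, with probability at least $1/3$,

$$
\text{a marked index exists and}\quad\sum_ia(\widehat W_i)>D_n+6. \tag{6}
$$

This choice does not involve the conditional family.

*Construction of the family.* Pseudo observations are functions of the ranks. For $n=n_m$, their possible coordinates in $I_m$ therefore form a finite set $R_m$. Given $\delta_m\in(0,1)$, choose a smooth function $\psi_m$ with compact support in $I_m$ such that

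$$
\int\psi_m=0,\qquad-\delta_m\le\psi_m\le1,\qquad\psi_m=1\text{ on }R_m,
$$

and such that $\{\psi_m>0\}$ has measure at most $\delta_m$. Narrow bumps at the points of $R_m$, offset by one shallow negative bump, achieve this. Define

$$
c_{13|2}=1+\theta a+G,\qquad G(\theta,u,v)=\sum_m\{\exp(n_m^3\theta_+^4)-1\}\,\psi_m(u)\psi_m(v).
$$

The summands have disjoint supports, and the sum is locally finite on the open square.

Let $V_m=\{\psi_m>0\}^2$, which has area at most $\delta_m^2$. Outside $V_m$, one has $|\psi_m(u)\psi_m(v)|\le\delta_m$. Take each $\delta_m$ so small that, outside $V=\bigcup_mV_m$, the function $G$ and its first three $\theta$-derivatives are at most $\theta_+$ in absolute value. Since $G\ge0$ on $V$, it follows that $c_{13|2}\ge1/2$. The margins are uniform because $\int\psi_m=0$, so $c_{13|2}$ is a copula density satisfying (A2). At $\eta=0$, the derivatives $\ell',\ell'',\ell'''$ equal $a,-a^2,2a^3$, which gives (A3) and (B1).

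Uniformly in the parameter, $c_{13|2}$, $|\ell'|$, $|\ell''|$ and $|\ell'''|$ are bounded by a constant outside $V$. On $V_m$ they are bounded by a constant $M_m$ that does not depend on $\delta_m$. Requiring also that $M_m^3\delta_m^2\le2^{-m}$ gives (B2). The remaining conditions of [3] hold by construction, as does (P).

*Absence of roots.* For $|t|\le1/8$ and every $m$,

$$
\ell'(t,w)-a(w)=\frac{G'-aG-ta^2}{c_{13|2}}\ge-6t_++(n_mt_+)^3\,\mathbf 1(w\in R_m^2), \tag{7}
$$

where $G'=\partial G/\partial\theta$ and all terms are evaluated at $\theta=t$. Indeed, for $t\le0$ the numerator is nonnegative. For $t>0$ and $w\notin V$, it is at least $-3t$. For $t>0$ and $w\in V$, the inequality $e^y-1\le ye^y$ gives $0\le G\le G'/2$, so the fraction is at least $G'/(2c_{13|2})-2t\ge-2t$. If in addition $w\in R_m^2$, then $c_{13|2}\le2\exp(n_m^3t^4)$, whence $G'/(2c_{13|2})\ge(n_mt)^3$.

Finally, let $n=n_m$, suppose that (6) holds, and take any $\mathbf b$ with $|b_0|+|b_1|\le1/8$. Let $\tau$ be the largest value of $(\mathbf b^\top\mathbf z_i)_+$ among marked indices. Since $\mathbf b^\top\mathbf z_i$ is affine in $Z_i$, one has $(\mathbf b^\top\mathbf z_i)_+\le\tau$ for all but at most $D_n$ indices in the window. For the others, $6(\mathbf b^\top\mathbf z_i)_+\le1$. Summing (7) gives

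$$
\sum_i\ell'(\mathbf b^\top\mathbf z_i,\widehat W_i)\ge\sum_ia(\widehat W_i)-D_n-6n\tau+(n\tau)^3>0,
$$

because $y^3-6y>-6$ for $y\ge0$. So for every $m$, with probability at least $1/3$, equation (5) has no solution with $|b_0|+|b_1|\le1/8$ when $n=n_m$. □

## References

[1] F. Abegaz, I. Gijbels, N. Veraverbeke, Semiparametric estimation of conditional copulas, J. Multivariate Anal. 110 (2012) 43–73.

[2] E.F. Acar, R.V. Craiu, F. Yao, Dependence calibration in conditional copulas: a nonparametric approach, Biometrics 67 (2011) 445–453.

[3] E.F. Acar, C. Genest, J. Nešlehová, Beyond simplified pair-copula constructions, J. Multivariate Anal. 110 (2012) 74–90.

[4] R.V. Foutz, On the unique consistent solution to the likelihood equations, J. Amer. Statist. Assoc. 72 (1977) 147–148.

[5] J. Gauss, T. Nagler, Asymptotics for estimating a diverging number of parameters – with and without sparsity, arXiv:2411.17395, version of August 2026.

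[6] C. Genest, K. Ghoudi, L.-P. Rivest, A semiparametric estimation procedure of dependence parameters in multivariate families of distributions, Biometrika 82 (1995) 543–552.

[7] D. Kristensen, Y.J. Lee, Local polynomial estimation of time-varying parameters in nonlinear models, arXiv:1904.05209, 2019.

[8] A.K. Kuchibhotla, Deterministic inequalities for smooth M-estimators, arXiv:1809.05172, 2018.

[9] E.L. Lehmann, Theory of Point Estimation, Springer, New York, 1997.

[10] M.N. Muia, Uniform asymptotic theory for local likelihood estimation of covariate-dependent copula parameters, arXiv:2601.01345, 2026.

[11] E. Parzen, On estimation of a probability density function and mode, Ann. Math. Statist. 33 (1962) 1065–1076.

[12] S. van de Geer, Empirical Processes in M-Estimation, Cambridge University Press, Cambridge, 2000.
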